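# Limits of Pivoting from Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata and Kakimura introduced totally sign-nonsingular linear programs and solved them from the signs of their data. This paper examines how far the simplex method can do the same. For a totally sign-nonsingular program with $m$ rows and $n$ columns that is nondegenerate and has a bounded feasible region, we prove that every pivot rule stops after $\mathrm{O}(mn)$ pivots. The bound fails if degeneracy is allowed, or if sign-nonsingularity is required only at feasible bases. In each case we construct a sign pattern on which Bland's rule, with a prescribed start and ordering, takes exponentially many pivots for *every* choice of magnitudes. We also construct a sign-solvable program on a combinatorial $2k$-cube, with a prescribed sign pattern for the auxiliary objective, on which the parametric simplex method takes at least $2^k-1$ pivots for every choice of magnitudes. Its matrix has at most three nonzero entries in each row and column, and three cannot be replaced by two.

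## 1 Introduction

We study the simplex method on the linear program

$$\begin{array}{ll}\text{maximize} & cx\\ \text{subject to} & Ax=b,\\ & x\ge 0,\end{array}$$

written $\mathrm{LP}(A,b,c)$, where $A$ is an $m\times n$ matrix and only the signs of the data are specified. A *realization* is a program whose data have the same positive, negative, and zero entries. The program is *sign-solvable* if all its realizations have the same set of sign patterns of optimal solutions.

This notion is due to Iwata and Kakimura [17], who brought qualitative matrix theory [9] into linear programming. They call a program *totally sign-nonsingular* if $A$ has full row rank and the sign pattern determines the signs of all maximal minors of

$$A_{\rm p}=\begin{pmatrix}A&-b\end{pmatrix}\qquad\text{and}\qquad A_{\rm d}=\begin{pmatrix}-c\\A\end{pmatrix}.$$

They solve such programs by a recursive contraction algorithm in $\mathrm{O}(m\gamma)$ time, where $\gamma$ counts the nonzero data. They also observe that a sign-solvable program may be replaced by any convenient realization. With entries $0,\pm1$, the ellipsoid and interior point methods become strongly polynomial.

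It is natural to hope that the same freedom makes the simplex method efficient, because its classical bad examples depend on inequalities between magnitudes. This applies to the cube of Klee and Minty [19], which Avis and Chvátal [3] used against Bland's rule [8]. It also applies to the examples of Murty [20] and Goldfarb [14] for the parametric, or shadow vertex, method [13]; see also [2, 12]. Black [6] and Black and Xue [7] obtained exponential bounds for all auxiliary objectives, again with carefully selected constraint data.

Robustness of such examples has been studied in smoothed analysis. Spielman and Teng [22] proved a polynomial shadow bound under Gaussian perturbation of all entries, and proposed studying perturbations that preserve zeros. The result closest to ours is an observation of Bach, Black, Huiberts, and Kafer [4]: Bland's rule remains exponential on the Klee–Minty cube when the nonzero entries are perturbed by a small constant amount. For shadows, Huiberts, Lee, and Zhang [16] gave a lower bound under additive noise, which is exponential when the noise is exponentially small. In the other direction, Adler [1] and Haimovich [15] showed that parametric paths have linear expected length when generic data are fixed and the directions of the inequalities are random. We know of no earlier exponential bound for these rules that holds throughout a sign pattern.

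We first delimit what total sign-nonsingularity gives for pivoting.

- If a totally sign-nonsingular program is nondegenerate and has a bounded feasible region, then every pivot rule takes $\mathrm{O}(mn)$ pivots (Theorem 6.1).
- If the minors are required to have determined signs only at feasible bases, then Bland's rule can visit all $2^d$ vertices of a nondegenerate $d$-cube in every realization (Theorem 3.1).
- If total sign-nonsingularity is kept and degeneracy is allowed, then Bland's rule can take $2^{m-1}$ pivots in every realization (Theorem 5.1).

We also show that signs alone can force an exponential shadow (Theorem 4.1). Hence no perturbation that preserves the sign pattern, whatever its size or distribution, yields a polynomial shadow bound for a fixed plane. The construction borrows the doubling idea of Ben-Tal and Nemirovski [5]. It replaces their reflections, which need exact coefficients, by corner cutting as in Chaikin's curve subdivision [10], which preserves convexity for arbitrary weights.

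The lower bounds concern specified rules, with a prescribed ordering of the variables or a prescribed sign pattern for the auxiliary objective. They are not lower bounds for all algorithms. We leave open whether a degenerate totally sign-nonsingular program can admit exponentially many pivots that strictly improve the objective.

Section 2 collects the notation and two elementary lemmas. Sections 3 and 4 construct the two cubes. Sections 5 and 6 treat degenerate and nondegenerate totally sign-nonsingular programs, respectively.

## 2 Sign Patterns and Pivots

The column $-b$ of $A_{\rm p}$ is indexed by $g$. For a basis $B$, Cramer's rule gives the basic solution $x$ and the vector $z$ of reduced costs as

$$x_i=-\frac{\det A_{\rm p}[B-i+g]}{\det A[B]}\quad(i\in B),\qquad z_j=-\frac{\det A_{\rm d}[B+j]}{\det A[B]}\quad(j\notin B),\tag{1}$$

where $g$ takes the place of $i$ and $j$ is placed first. A program is *nondegenerate* if all basic variables are positive at every feasible basis.

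We call a program *locally sign-nonsingular* if all its realizations have full row rank and the same feasible bases, and if the signs of the determinants in (1) at these bases do not depend on the realization. Every totally sign-nonsingular program has this property.

A *pivot* moves to an adjacent feasible basis by entering a variable with $z_j>0$. *Bland's rule* takes the eligible variable of least index, both for entering and for leaving. Given an auxiliary objective $c'$, the *parametric simplex method* follows optimal vertices for $c+\lambda c'$ as $\lambda$ decreases from $\infty$ to $0$.

To describe sign patterns, we write $\doteq$ for an equation in which every term has its own arbitrary positive coefficient. Thus $w\doteq v+s$ stands for $\alpha w-\beta v-\beta's=0$ with $\alpha,\beta,\beta'>0$. No relation between different coefficients is assumed.

A *splitting system* starts with one *single* variable, called the root. Each equation but the last introduces, on its left side, either one new single variable or the sum of a *pair* of new variables. Its right side is a sum of earlier variables, at least one of which is single. The last equation is $v\doteq1$ for some single variable $v$.

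**Lemma 2.1.** *Every realization of a splitting system with $d$ pairs has full row rank and is nondegenerate. Its feasible region is a combinatorial $d$-cube, and its feasible bases consist of all single variables and one variable from each pair.*

*Proof.* Let $\theta_i\in[0,1]$ be the share of the first variable of pair $i$ in the left side of its equation. Given $\theta$ and a nonnegative value of the root, the homogeneous equations determine all variables, in proportion to that value. Every nonnegative solution arises in this way. If the root is positive, then by induction every single variable and the sum of every pair are positive.

The last equation therefore fixes a positive value of the root for each $\theta$. The feasible region is a continuous image of $[0,1]^d$, and hence a polytope. The supports of its points are exactly the sets containing all single variables and at least one variable of each pair. Since faces correspond to supports, it is a combinatorial cube. The support of a vertex has $n-d=m$ elements, so it is a basis with a positive basic solution. □

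We use the reflected Gray code on words $\tau\in\{s,t\}^d$. The list $\Gamma_0$ consists of the empty word. The list $\Gamma_i$ consists of $\Gamma_{i-1}$ in reverse order with $t$ appended, followed by $\Gamma_{i-1}$ with $s$ appended. Thus $\Gamma_d$ runs from $s\cdots st$ to $s\cdots ss$. Position $i$ of $\tau$ is *odd* if $t$ occurs an odd number of times in $\tau_i\cdots\tau_d$.

**Lemma 2.2.** *Changing position $i$ moves a word later in $\Gamma_d$ if and only if that position is odd. The successor of a word is obtained by changing its least odd position.*

*Proof.* The first assertion is clear for $i=d$. For $i<d$ it follows by induction, since appending $s$ preserves both order and parity, while appending $t$ reverses both.

By induction, a word $\tau$ and its successor differ in exactly one position $i$, which must be odd. The words agreeing with $\tau$ in positions $i,\dots,d$ form an interval of $\Gamma_d$ that ends at $\tau$. Hence no position below $i$ is odd. □

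## 3 A Klee–Minty Cube from Sign Patterns

Consider the problem of maximizing $w_d$ over the nonnegative solutions of

$$\begin{gathered}w_0\doteq v_0,\\ s_i+t_i\doteq w_{i-1},\qquad w_i\doteq v_{i-1}+s_i,\qquad v_i\doteq v_{i-1}+t_i\qquad(i=1,\dots,d),\\ v_d\doteq1.\end{gathered}\tag{2}$$

This is a splitting system with root $v_0$. It has $3d+2$ rows and $4d+2$ columns, each with at most three nonzero entries. We identify a vertex with the word that names its basic variable in each pair. The variables are ordered so that pair $i$ precedes pair $i+1$.

**Theorem 3.1.** *The program* (2) *is locally sign-nonsingular and sign-solvable. In every realization, Bland's rule started at $s\cdots st$ visits all $2^d$ vertices.*

*Proof.* Put $\rho_i=w_i/v_i>0$. The ratio $\rho_0$ is constant. There are positive constants $\kappa_i,\alpha_i,\beta_i$, depending on the realization, such that at the vertex $\tau$,

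$$\rho_i=\begin{cases}\kappa_i(1+\alpha_i\rho_{i-1})&\text{if }\tau_i=s,\\[2pt] \kappa_i/(1+\beta_i\rho_{i-1})&\text{if }\tau_i=t.\end{cases}$$

The same $\kappa_i$ occurs in both cases, because it is the ratio of the contributions of $v_{i-1}$ to $w_i$ and to $v_i$. The first expression exceeds $\kappa_i$ and increases with $\rho_{i-1}$. The second is below $\kappa_i$ and decreases with $\rho_{i-1}$. By induction, $\rho_d$ increases strictly along $\Gamma_d$.

Since $v_d$ is constant, the objective is a positive multiple of $\rho_d$. By Lemmas 2.1 and 2.2, the nonbasic variable of pair $i$ has positive reduced cost exactly when position $i$ is odd, and Bland's rule follows $\Gamma_d$. The unique optimum is always $s\cdots s$, so the program is sign-solvable.

At a feasible basis, every basic variable is positive and every nonbasic reduced cost is nonzero. Thus no determinant in (1) vanishes in any realization. The realizations form a connected set, so these determinants have constant signs. □

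**Example 1.** Let $d=2$ and let all magnitudes be one. Bland's rule visits $st,\ tt,\ ts,\ ss$, with objective values $1/3,\ 2/3,\ 3/2,\ 3$. Other magnitudes change these values but never their order.

## 4 Exponential Shadows from Sign Patterns

### 4.1 The Construction

For $k\ge1$, take the root $w_0$, the equations $u_0\doteq w_0$ and $v_0\doteq w_0$, and, for $i=1,\dots,k$, the equations

$$\begin{gathered}p_i+q_i\doteq u_{i-1},\qquad s_i+t_i\doteq w_{i-1},\\ l_i\doteq s_i+v_{i-1},\qquad r_i\doteq t_i+v_{i-1},\\ u_i\doteq p_i+l_i,\qquad w_i\doteq l_i+r_i,\qquad v_i\doteq q_i+r_i.\end{gathered}\tag{3}$$

The last equation is $v_k\doteq1$. This splitting system $Ax=b$ has $2k$ pairs, $7k+3$ rows, and $9k+3$ columns. Every row and column has at most three nonzero entries. Let $c$ have a positive entry at $w_k$, let $c'$ have a negative entry at $u_k$, and let their other entries be zero.

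**Theorem 4.1.** *Both $\mathrm{LP}(A,b,c)$ and $\mathrm{LP}(A,b,c')$ are sign-solvable, with unique optimal solutions. For every choice of the magnitudes in $A,b,c,c'$, the function*

$$\psi(\lambda)=\max\{(c+\lambda c')x\mid Ax=b,\ x\ge0\}$$

*has at least $2^k$ linear pieces on $[0,\infty)$, and the parametric simplex method takes at least $2^k-1$ pivots.*

Fix a realization. By scaling $\psi$ and $\lambda$, we may assume $cx=w_k$ and $c'x=-u_k$. By scaling the paired variables, we may assume

$$p_i+q_i=u_{i-1},\qquad s_i+t_i=w_{i-1}.$$

Put $\zeta_i=(u_i,w_i,v_i)^\top$. Eliminating $l_i$ and $r_i$ gives

$$\zeta_i=p_iP+q_iQ+(s_i+\alpha v_{i-1})S+(t_i+\beta v_{i-1})T,\tag{4}$$

where $\alpha,\beta>0$ and the column vectors $P,Q,S,T$ have sign patterns

$$P:(+,0,0),\qquad Q:(0,0,+),\qquad S:(+,+,0),\qquad T:(0,+,+).$$

These constants depend on $i$, which we suppress. Subscripts $u,w,v$ denote the three coordinates.

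**Lemma 4.2.** *The unique maximizer of $w_k$ is the vertex with $q_i=t_i=0$ for all $i$. The unique minimizer of $u_k$ is the vertex with $q_i=t_i=0$ for $i<k$ and $p_k=s_k=0$.*

*Proof.* Fix $\zeta_{i-1}=(u,w,v)^\top>0$. First move all of $q_i$ to $p_i$, and then move all of $t_i$ to $s_i$. By (4), each nontrivial move strictly increases both $u_i/v_i$ and $w_i/v_i$. Hence each ratio is maximal exactly when $q_i=t_i=0$, and then

$$\frac{u_i}{v_i}=\frac{uP_u+(w+\alpha v)S_u}{\beta vT_v},\qquad \frac{w_i}{v_i}=\frac{T_w}{T_v}+\frac{(w+\alpha v)S_w}{\beta vT_v}.$$

Both expressions are nondecreasing in $u/v$ and strictly increasing in $w/v$. By induction, each ratio at level $i$ is maximal exactly when $q_j=t_j=0$ for all $j\le i$.

Similarly, for fixed $\zeta_{k-1}=(u,w,v)^\top$, the ratio $v_k/u_k$ is maximal exactly when $p_k=s_k=0$. It then equals $(uQ_v+(w+\beta v)T_v)/(\alpha vS_u)$, which increases strictly with $u/v$ and $w/v$. Since $v_k$ is constant, both assertions follow. □

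### 4.2 Separating the Vertices

A row vector $y=(y_u,y_w,y_v)$ is a *cut* if $y_w>0$ and $y_u,y_v\le0$. The next lemma lifts a cut through one level in two different ways.

**Lemma 4.3.** *Let $y$ be a cut, and let $(X,X')$ be either $(S,T)$ or $(T,S)$. Then there is a cut $y'$ with*

$$\max\{y'P,y'Q\}=y_u,\qquad y'X=y_w,\qquad y'(\alpha S+\beta T)=y_v,\qquad y'X'<0.$$

*Proof.* The second and third conditions prescribe $y'X$ and $y'X'$. They imply the fourth, because $y_v\le0<y_w$.

As $S$ and $T$ are linearly independent, the solutions of these two conditions form a line $y^\circ+\theta\nu$ with $\nu S=\nu T=0$. The sign patterns of $S$ and $T$ allow us to take $\nu_w=1$, and then $\nu_u,\nu_v<0$. Choose $y^\circ$ on the line with $y^\circ_w=0$. Since $y^\circ X>0$, one of $y^\circ_u,y^\circ_v$ is positive.

The continuous function

$$\theta\longmapsto\max\{(y^\circ+\theta\nu)P,\ (y^\circ+\theta\nu)Q\}$$

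is therefore positive at $0$ and tends to $-\infty$ as $\theta\to\infty$. It takes the value $y_u\le0$ at some $\theta>0$. The corresponding $y'$ has $y'_w=\theta>0$ and $y'P,y'Q\le0$, so it is a cut. □

A feasible solution has *type* $\tau\in\{s,t\}^k$ if, for each $i$, the variable of $\{s_i,t_i\}$ named by $\tau_i$ is positive and the other is zero.

**Lemma 4.4.** *For every $\tau\in\{s,t\}^k$, there is $\lambda_\tau\ge0$ such that every maximizer of $w_k-\lambda_\tau u_k$ has type $\tau$.*

*Proof.* Start with the cut $y^0=(0,1,0)$. Obtain $y^i$ from $y^{i-1}$ by Lemma 4.3, with $X=S$ if $\tau_i=s$ and $X=T$ otherwise. Let $\sigma_i$ be the variable named by $\tau_i$. By (4), every feasible solution satisfies

$$y^i\zeta_i\ \le\ y^{i-1}_uu_{i-1}+y^{i-1}_w\sigma_i+y^{i-1}_vv_{i-1}\ \le\ y^{i-1}\zeta_{i-1}.\tag{5}$$

Consider the vertex of type $\tau$ that uses $p_i$ when $y^iP\ge y^iQ$ and uses $q_i$ otherwise. It satisfies (5) with equality at every level, so it has $y^k\zeta_k=w_0>0$.

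At a vertex of any other type, some $\sigma_i$ is zero. The middle expression in (5) is then nonpositive, and the later inequalities give $y^k\zeta_k\le0$.

Thus all vertices maximizing $y^k\zeta_k$ have type $\tau$, as do their convex combinations. Since $v_k$ is constant, we can take $\lambda_\tau=-y^k_u/y^k_w$. □

*Proof of Theorem 4.1.* Lemmas 2.1 and 4.2 give the first assertion. The maximal closed intervals on which $\psi$ is linear cover $[0,\infty)$, and on each of them a single vertex is optimal throughout. By Lemma 4.4, such an interval contains $\lambda_\tau$ for at most one $\tau$. Hence there are at least $2^k$ intervals. The parametric simplex method visits an optimal vertex for every $\lambda_\tau$, so it visits vertices of all $2^k$ types. □

### 4.3 Inequality Form and Sparsity

Smoothed analysis is usually stated for inequality systems, and the construction transfers to them.

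**Corollary 4.5.** *There is a sign pattern of $9k+4$ inequalities in $7k+4$ variables, with at most three variables in each inequality, whose solution set has the following property. For every choice of magnitudes, its projection onto a fixed coordinate plane is an unbounded polygon with at least $2^k$ vertices.*

*Proof.* Take the system $yA-\lambda c'\ge c$, $\lambda\ge0$ in the variables $(y,\lambda)$. Let $b$ be the unit vector of the last row, so that $yb=y_m$. Increasing $y_m$ preserves the inequalities, as the last row of $A$ is nonnegative. By duality, the projection onto $(\lambda,y_m)$ is the epigraph of $\psi$ over $[0,\infty)$. It has one vertex at $\lambda=0$ and one at each breakpoint. □

With chosen magnitudes, two variables per inequality suffice for an exponential shadow [12]. In contrast, the three nonzero entries per row and column in Theorems 3.1 and 4.1 are necessary, by the standard half-integrality of bidirected graphs.

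**Proposition 4.6.** *Suppose that $A$ has at most two nonzero entries in every column, or at most two in every row. In the realization with entries $0,\pm1$, the objective takes at most $4m^2+1$ values at vertices.*

*Proof.* Let $M$ be a nonsingular $\{0,\pm1\}$-matrix with at most two nonzero entries per column. Regard its rows as nodes and its columns as edges or half-edges. Each component is a tree with one half-edge or has exactly one cycle. For the unit vector $\chi_i$, the solution of $Mx=\chi_i$ is $\pm1$ on the path from $i$ to that half-edge or cycle. It is $\pm1$ on the half-edge, $\pm\frac12$ on the cycle, and zero elsewhere. Thus $M^{-1}$ has entries in $\{0,\pm\frac12,\pm1\}$. Transposition gives the same conclusion for rows.

A vertex therefore has at most $m$ nonzero coordinates, each a multiple of $\frac12$ not exceeding $m$. Its objective value is a multiple of $\frac12$ in $[-m^2,m^2]$. □

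## 5 Degenerate Totally Sign-Nonsingular Linear Programs

Avis and Chvátal [3] showed that Bland's rule can make exponentially many pivots at one vertex. We show that a totally sign-nonsingular pattern can force this. Consider the rows $0,1,\dots,d$ given by

$$h+h'\doteq1,\qquad s_1+t_1\doteq h,\qquad s_i+t_i+t_{i-1}\doteq s_{i-1}\quad(i=2,\dots,d).\tag{6}$$

Let $c$ be positive at $s_d$, negative at $t_d$, and zero elsewhere. Order the variables as $s_1,t_1,\dots,s_d,t_d,h,h'$. For a word $\tau$, let $B_\tau$ consist of $h'$ and the variables named by $\tau$. It is a triangular feasible basis in which only $h'$ is positive.

**Theorem 5.1.** *The program* (6) *is totally sign-nonsingular and has a bounded feasible region. In every realization, Bland's rule started at $B_{s\cdots st}$ takes $2^d=2^{m-1}$ pivots.*

*Proof.* The equations bound the variables successively. Regard $-c$ as row $d+1$. For $i=1,\dots,d$, the columns $s_i,t_i$ are nonzero only in rows $i,i+1$, where their signs are

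$$\begin{pmatrix}+&+\\-&+\end{pmatrix}.\tag{7}$$

In the bipartite graphs of nonzero entries of $A_{\rm p}$ and $A_{\rm d}$, the only cycles are the quadrangles given by these blocks. Two nonzero terms of a minor therefore differ by exchanges within disjoint blocks. Both terms of the determinant of (7) are positive, so these exchanges preserve the sign. This proves total sign-nonsingularity.

At $B_\tau$ we have $z=-yA_{\rm d}$, where $y$ is determined by $y_{d+1}=1$ and by the vanishing of $z$ on $B_\tau$. Thus $y_0=0$. By (7), $y_i$ and $y_{i+1}$ have equal signs if $\tau_i=s$ and opposite signs if $\tau_i=t$. Hence $y_i<0$ exactly when position $i$ is odd. For the nonbasic variable of pair $i$, both terms of $yA_{\rm d}$ have the sign of $y_i$. Its reduced cost is therefore positive exactly when position $i$ is odd.

When this variable enters, $h'$ and the basic variables of earlier pairs are unaffected. Its partner has value zero and would decrease, so the partner leaves under the least-index rule. By Lemma 2.2, the first $2^d-1$ pivots follow $\Gamma_d$.

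At $B_{s\cdots s}$ we have $y_1>0$, and $h$ enters. All $s_i$ increase and $h'$ leaves. At the new basis all $y_i$, including $y_0$, are positive, so all nonbasic reduced costs are negative. □

The contraction algorithm of [17] solves (6) in $\mathrm{O}(m^2)$ time. No choice of magnitudes allows Bland's rule, with this start and ordering, to take its place.

## 6 Nondegenerate Totally Sign-Nonsingular Linear Programs

This section shows that the degeneracy in Theorem 5.1 is unavoidable for bounded feasible regions. It also shows that nondegenerate cubes as in Sections 3 and 4 cannot be totally sign-nonsingular in large dimension.

**Theorem 6.1.** *Let $\mathrm{LP}(A,b,c)$ be totally sign-nonsingular and nondegenerate, with a nonempty bounded feasible region. Then every sequence of pivots has length $\mathrm{O}(mn)$.*

A matrix is *row-mixed* if each row has entries of both signs. A *mixed cycle* is a cycle in the bipartite graph of its nonzero entries whose two entries at each row have opposite signs. We use two known results.

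**Proposition 6.2** (Kim and Shader [18], Shao and Ren [21]; see [17, Theorems 4.1 and 7.4]). *Let $M$ have full row rank, and suppose that its sign pattern determines the signs of its maximal minors.*

(a) *The set of sign patterns of the null vectors of $M$ depends only on the sign pattern of $M$.*

(b) *If $M$ is row-mixed, then it has no mixed cycle.*

In case (b), $M$ has no square row-mixed submatrix. Indeed, choosing a positive and a negative entry in each row of such a submatrix gives a multigraph on its columns with as many edges as nodes, and hence a mixed cycle.

**Proposition 6.3** (Fischer, Morris, and Shapiro [11]). *A row-mixed matrix with at least one row and no square row-mixed submatrix can be permuted into the form*

$$\begin{pmatrix}M_1&O\\O&M_2\\ \ell_1&-\ell_2\end{pmatrix},$$

*where $\ell_1,\ell_2$ are nonzero nonnegative row vectors. The blocks $M_1,M_2$ may have no rows.*

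We now assume the hypotheses of Theorem 6.1. By (1) and Proposition 6.2(a), they hold in every realization, and a sequence of pivots in one realization is a sequence of pivots in all of them.

### 6.1 The Decomposition Tree

Let $K=\{x\ge0\mid A_{\rm p}x=0\}$ and put $c_g=0$. By boundedness, $x_g>0$ for every nonzero $x\in K$. The vertices correspond to the extreme rays of $K$, and the objective is $cx/x_g$. By nondegeneracy, each extreme ray is positive on a basis and on $g$. In particular, $A_{\rm p}$ is row-mixed.

Applying Proposition 6.3 recursively gives a binary tree. Its inner nodes are the rows, and its $m+1$ leaves are sets that partition the columns of $A_{\rm p}$. A row is nonzero only on columns below it. It is nonnegative on one of its subtrees and nonpositive on the other, and we call these two parts its *sides*.

For a subtree $D$, let $K_D$ be the cone of nonnegative solutions of the rows of $D$ in the columns of $D$. A *transversal* of $D$ consists of one column from each of its leaves.

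**Lemma 6.4.** *The supports of the extreme rays of $K_D$ are exactly the transversals of $D$. Each side of each row is nonzero on all columns of some leaf.*

*Proof.* Let $m_D$ be the number of rows of $D$. An extreme ray of $K_D$ has at most $m_D+1$ positive entries. We show from the root downward that $K_D\ne\{0\}$ and that every extreme ray attains this number. This holds at the root.

Suppose it holds for $D$, with subtrees $D_1,D_2$ and top row $(\ell_1,-\ell_2)$. If an extreme ray $x_1$ of $K_{D_1}$ had $\ell_1x_1=0$, then $(x_1,0)$ would be an extreme ray of $K_D$ with at most $m_D$ positive entries. Hence $\ell_1$ is positive on $K_{D_1}\setminus\{0\}$, and likewise for $\ell_2$.

The section $\ell_1x_1=\ell_2x_2=1$ of $K_D$ is thus the product of two nonempty polytopes. So the extreme rays of $K_D$ are exactly the pairs of normalized extreme rays of $K_{D_1}$ and $K_{D_2}$. Since $m_D+1=(m_{D_1}+1)+(m_{D_2}+1)$, the claim passes to both subtrees.

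The cone at a leaf is an orthant, so the product description gives the first assertion. Each side is nonzero on some column of every transversal of its subtree, which gives the second. □

We identify vertices with transversals of the whole tree. A leaf with at least two columns is a *group*, and the columns outside groups are *permanent*. As $g$ is permanent, there are at most $m$ groups. Every pivot exchanges two columns of one group.

Fix a group $G$. Let $i_1,\dots,i_h$ be the rows from its parent to the root, and let $D_p$ be the subtree of $i_p$ that does not contain $G$. Define an acyclic digraph $H_G$ on $G\cup\{1,\dots,h\}$ with the following arcs:

- $j\to q$, for $j\in G$ and $q\ge2$, if column $j$ is nonzero in row $i_q$;
- $p\to q$, for $p<q$, if some column of $D_p$ is nonzero in row $i_q$.

This digraph does not depend on a vertex. Given a vertex, let $\xi_p$ be its extreme ray in $K_{D_p}$, scaled so that row $i_p$ has absolute value one on it. Give the arc $p\to q$ the weight $e_{pq}\ge0$ equal to the absolute value of row $i_q$ on $\xi_p$. Give the arc $j\to q$ the weight $e_{jq}=|a_{i_qj}/a_{i_1j}|$. Absent arcs have weight zero.

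Let $\varphi_q(\cdot)$ be the sum, over all paths from a node to $q$, of the products of their weights, with $\varphi_q(q)=1$. Solving rows $i_1,\dots,i_h$ in turn shows that the ray using $j\in G$ is

$$x^j=\frac{\chi_j}{|a_{i_1j}|}+\sum_{q=1}^h\theta_q\xi_q,\qquad \theta_q=\varphi_q(1)+\varphi_q(j)>0,\tag{8}$$

where $\chi_j$ is the unit vector of column $j$.

The next lemma is the only further place where we need more than local sign-nonsingularity.

**Lemma 6.5.** *No node of $H_G$ is reachable from two distinct columns of $G$.*

*Proof.* Suppose that $q$ is the least node reachable from both $j$ and $j'$. Paths from $j$ and $j'$ to $q$ then meet only at $q$. For each arc $p\to p'$ on these paths with $p\notin G$, choose a transversal of $D_p$ containing a column that is nonzero in row $i_{p'}$. Choose the remaining transversals arbitrarily. Then $\varphi_q(j)$ and $\varphi_q(j')$ are positive.

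The supports of $x^j$ and $x^{j'}$ together have $m+2$ columns, of rank $m$. Hence these two vectors span the null vectors supported there. Among those, the ones that vanish on $D_1$ and are positive at $j$ are the positive multiples of $x^j-x^{j'}$. By (8), this difference equals $(\varphi_q(j)-\varphi_q(j'))\xi_q$ on $D_q$.

Scaling the entries of column $j$ outside row $i_1$ scales $\varphi_q(j)$ and leaves $\varphi_q(j')$ unchanged. The sign on $D_q$ therefore depends on the realization, contrary to Proposition 6.2(a). □

### 6.2 The Contribution of a Column

The *outer entries* of a column in a group are its cost and its entries outside the parent row. To *mute* the column is to set them to zero.

By Lemma 6.5, only the parent row is nonzero on two columns of a group. By Lemma 6.4, every side therefore either is a whole group under its parent row or is nonzero on a permanent column. The ray of a transversal is computed from the leaves upward, dividing by the value of each side. These values remain positive when columns are muted.

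Consequently the objective value $F(X)$ of a vertex $X$ is a rational function of the data, and it remains continuous as outer entries tend to zero. If the column used in a group is muted, then $F(X)$ does not depend on which column of that group it is.

For $j\in G$, let $X_j$ be the vertex that uses $j$ and agrees with $X$ outside $G$. Define the *contribution* of $j$ by

$$\delta_j(X)=F(X_j)-F(X_j)\big|_{j\text{ muted}}.$$

The subtracted term is the same for all $j\in G$. A pivot within $G$ does not change the contributions of the columns of $G$.

**Lemma 6.6.** *Let $X$ be a vertex.*

(a) *No contribution $\delta_j(X)$ is positive in one realization and negative in another.*

(b) *Two columns of one group cannot have contributions of the same nonzero sign.*

*Proof.* For distinct $j,j'\in G$, the difference $\delta_j-\delta_{j'}=F(X_j)-F(X_{j'})$ has the sign of a reduced cost, which is independent of the realization. Shrinking the outer entries of $j'$ makes $\delta_{j'}$ tend to zero without changing $\delta_j$. Hence any nonzero value of $\delta_j$ has this fixed sign. By symmetry, any nonzero value of $\delta_{j'}$ has the opposite sign. □

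In particular, a pivot that replaces $j$ by $j'$ satisfies

$$\delta_j\le0\le\delta_{j'},\qquad \delta_j<\delta_{j'}.\tag{9}$$

Let $p_g$ be the index with $g\in D_{p_g}$. A column of $G$ is a *feedback* column if it reaches $p_g$ in $H_G$, and a *forward* column otherwise. By Lemma 6.5, each group has at most one feedback column. Forward columns behave like the values in policy iteration.

**Lemma 6.7.** *For a forward column $j$, the sign of $\delta_j$ never decreases along a sequence of pivots.*

*Proof.* Put

$$\pi_p=c\xi_p+\sum_{q>p}e_{pq}\pi_q,\qquad \pi_j=\frac{c_j}{|a_{i_1j}|}+\sum_qe_{jq}\pi_q.$$

By (8), $cx^j=\pi_1+\pi_j$. Since $j$ is forward, muting it leaves $x^j_g$ unchanged. Thus $\delta_j=\pi_j/x^j_g$, and it suffices to show that $\pi_j$ never decreases.

A pivot can affect $\pi_j$ only if it occurs in some $D_p$ with $p$ reachable from $j$. Then $p\ne p_g$, and $p_g$ is not reachable from $p$. Write the current vertex $x$ in the form (8), with whichever column of $G$ it uses. The pivot changes neither $x_g$ nor $\theta_p$, and it changes $cx$ by $\theta_p\,\Delta\pi_p$. Hence $\Delta\pi_p>0$, and $\Delta\pi_j=\varphi_p(j)\,\Delta\pi_p\ge0$. □

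### 6.3 Counting the Pivots

*Proof of Theorem 6.1.* Fix a sequence of pivots, and choose a realization whose nonzero data are algebraically independent. Call a pivot *special* if it changes the sign of the contribution of some forward column. By Lemma 6.7, there are at most $2n$ special pivots. Call a group *quiet* at a vertex if all its forward columns have contribution zero.

We first count the pivots in groups that are not quiet. For a group $G$, the sign changes of its forward columns divide the sequence into at most $2|G|+1$ intervals. Consider an interval in which $G$ is not quiet. Give each forward column $j$ the rank $\operatorname{sgn}\delta_j$. Give the feedback column, if there is one, the rank $-\frac12$ when some forward column has positive contribution, and the rank $\frac12$ otherwise.

By Lemma 6.6(b), the contribution of the feedback column is nonpositive in the first case and nonnegative in the second. By (9), every pivot in $G$ then strictly increases the rank of the column in use. Hence the interval contains at most three pivots in $G$. Summing over all groups gives at most $6n+3m$ such pivots.

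Removing these and the special pivots leaves at most $8n+3m+1$ segments. A group that pivots in a segment is quiet throughout that segment. We claim that it pivots there only once. This gives at most $m$ pivots per segment and proves the theorem.

By (9), a pivot in a quiet group $G$ either enters its feedback column $s$ with $\delta_s>0$ or removes it with $\delta_s<0$. If $G$ pivots twice in a segment, then both kinds occur. The segment thus has vertices $X,X'$, both using $s$, with

$$\delta_s(X)>0>\delta_s(X').$$

Define a vertex $Y$ as follows. In each group, take the feedback column if $X$ or $X'$ uses it, and otherwise take the column of $X$. The vertices $X$ and $X'$ differ only in quiet groups. Hence $X\setminus Y$ and $X'\setminus Y$ consist of forward columns of quiet groups.

For $j\in X\setminus Y$ we have $\delta_j(X)=0$. By algebraic independence this is an identity in the data, and by continuity it persists when other columns are muted. Muting all of $X\setminus Y$, one column at a time, therefore changes neither $F(X)$ nor its value with $s$ muted. So it leaves $\delta_s(X)$ unchanged.

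On the other hand, $\delta_s(X)$ with $X\setminus Y$ muted equals $\delta_s(Y)$ with $Y\setminus X$ muted. By continuity, $\delta_s(Y)>0$ once the outer entries of $Y\setminus X$ are scaled by a sufficiently small positive factor. The same argument with $X'$ gives a realization in which $\delta_s(Y)<0$. This contradicts Lemma 6.6(a) and proves the claim. □
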